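# Single Point Transductive Prediction under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Tripuraneni and Mackey showed that a predictor tailored to one test point can attain risk $\sigma^2/n$ in $s$-sparse linear regression, where the Lasso pays an extra factor $s\log p$. Their test point is independent of the training data. We ask how much of the gain survives when one rule serves $k$ test points, each of which may depend on earlier predictions. We prove that every single point rule, however nonlinear or randomized, has worst-case average risk at least of order $\frac{\sigma^2}{n}\min\{\sqrt k,s\}$. We then construct a rule whose risk grows only logarithmically after $k=s^2$ and does not depend on $p$. For Gaussian designs with known covariance, the minimax risk is
$$\frac{\sigma^2}{n}\min\Big\{\sqrt k,\ s\log\big(2+k/s^2\big),\ s\log\big(2+p/s\big)\Big\}.$$
This holds up to constants when $k\le s^2$ or $k\ge s^{3+\delta}$, and up to a factor $\log(2s)$ in between.

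## 1. Introduction

Consider training data from the linear model
$$y=X\beta_0+\epsilon,\qquad X\in\mathbb R^{n\times p},\qquad \|\beta_0\|_0\le s,\tag{1}$$
with noise variance $\sigma^2$. Tripuraneni and Mackey (2020), hereafter TM, compare two ways to predict at a unit test point $x_\star$. The inductive Lasso prediction has risk of order $\sigma^2s\log p/n$ in some directions. A transductive prediction, debiased along $x_\star$, has risk $O(\sigma^2/n)$ in every direction once $n$ is large enough.

The transductive guarantee lets $x_\star$ be arbitrary, provided it is chosen independently of the training data. A deployed rule is used many times, and its outputs often influence its later inputs. A scientist who screens candidate designs with a fitted model will choose the next candidate in light of the predictions so far. This leads to our question: **for how long does seeing a single test point help, if test points can react to earlier predictions?**

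It is known that feedback can hurt. With an orthogonal design, ask least squares for predictions at $e_1,\dots,e_d$ and then at the normalized vector of its errors. The last prediction has risk $d\sigma^2/n$ (see Elder, 2016). That attack relies on linearity in $x_\star$. A transductive rule can be nonlinear, so it could check whether a test point is aligned with one fold of the data and answer from another.

Section 2 gives lower bounds that cover all such defenses. Section 3 gives upper bounds. For Gaussian designs with known covariance, the results are as follows.

| Number of test points | Order of the minimax risk, in units of $\sigma^2/n$ | Rule giving the upper bound |
|---|---|---|
| $k\le s^2$ | $\sqrt k$ | debiasing with added noise |
| $s^2<k<s^{3+\delta}$ | between $s$ and $s\log(2+k/s^2)$ | a new trimmed rule |
| $k\ge s^{3+\delta}$ | $s\log(2+\min\{k,p/s\})$ | the trimmed rule or an inductive fit |

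The factor $s$ saved by transduction is thus lost after $s^2$ test points. The factor $\log p$ is lost much more slowly.

### 1.1 Related Work

Inference for a fixed linear functional in sparse regression goes back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) and Xie and Huang (2026) study its minimax limits. Fannjiang et al. (2022) build conformal intervals for test points that depend on the training data.

The closest results come from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). Russo and Zou (2016) and Wang, Lei and Fienberg (2016) show that adding noise to Gaussian statistics inflates the risk by only $O(\sqrt k)$. Our $\sqrt k$ upper bounds use their device.

Wang et al. also prove a matching lower bound, for answers equal to the empirical statistic plus noise whose law is declared to the adversary. That class permits history-dependent noise but does not cover general estimators, such as those using shrinkage or hidden sample splits. Their construction uses $k-1$ dimensions and makes one answer inaccurate. Theorem 1 covers every function of the data and the current test point, uses $O(\sqrt k)$ dimensions, and bounds the average error.

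For bounded statistical queries with accuracy $\alpha$, noise addition needs about $\sqrt k/\alpha^2$ samples, while the general lower bound is $\sqrt k/\alpha$ (Steinke and Ullman, 2015). Nissim et al. (2018) obtain $\sqrt k/\alpha^2$ for mechanisms that are also accurate on the sample. See Lyu and Talwar (2024) and Gribelyuk et al. (2026) for recent work on this gap. Corollary 1 obtains $\sqrt k/\alpha^2$ for stateless mechanisms, without assuming sample accuracy.

Dwork, Naor and Vadhan (2012) found a quadratic query barrier for stateless private mechanisms. Hardt and Woodruff (2013) and Cohen and Stemmer (2026) give adaptive attacks on linear sketches. We know of no earlier counterpart to the sparse rates in Theorems 2 and 4.

### 1.2 Problem Setup

A *single point rule* is a measurable map $F$ that predicts
$$\hat y_t=F(x_t;D,\omega_t),\qquad D=(X,y,\omega_0),$$
at the $t$-th test point $x_t$. The seed $\omega_0$ is drawn once, and $\omega_1,\omega_2,\dots$ are i.i.d. All seeds are independent of each other and of the data. The map may depend on $k$, $s$ and $\sigma$, but not on $t$ or on earlier test points. Inductive predictors and all the estimators of TM have this form.

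An *environment* chooses unit vectors $x_1,\dots,x_k$ in sequence, using $\beta_0$, earlier predictions and its own randomness. It does not see the data or the seeds, and the rule receives no test labels. Dependence on $\beta_0$ is also allowed in TM, whose hard test points are aligned with $\beta_0$. The *feedback risk* is
$$\mathcal R_k(F,\beta_0)=\sup_{\text{environments}}\frac1k\sum_{t=1}^k\mathbb E\big[(\hat y_t-\langle x_t,\beta_0\rangle)^2\big],\qquad \mathcal R_k(F)=\sup_{\|\beta_0\|_0\le s}\mathcal R_k(F,\beta_0).$$
For $k=1$ this is the worst-case $x_\star$ prediction risk of TM.

**Assumption 1 (Model).** The data follow (1) with $1\le s\le p$. The noise $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\mathbb E\|Xe_j\|_2^2\le n$ for all $j$.

**Assumption 2 (Sub-Gaussian design).** The rows of $X$ are i.i.d. and centered. Their covariance $\Sigma$ has eigenvalues in $[C_{\min},C_{\max}]$, and the rows of $X\Sigma^{-1/2}$ are $\kappa$-sub-Gaussian.

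**Assumption 3 (Known Gaussian design).** Assumption 2 holds with Gaussian rows, and $\Sigma$ is known.

As in TM, the trimmed norm $\|a\|_{(s)}$ adds up the $s$ largest values of $|a_i|$. We write $a\circ b$ for the entrywise product and $a_\pm$ for the positive and negative parts of $a$. Constants in lower bounds are universal. Constants in upper bounds depend only on $C_{\min}$, $C_{\max}$ and $\kappa$.

## 2. Lower Bounds for Single Point Rules

Both lower bounds need only Assumption 1. They apply to fixed and random designs, however large $n$ is.

### 2.1 Lower Bounds for Short Streams

The first result is proved in Appendix A.

**Theorem 1.** *Under Assumption 1, every single point rule satisfies*
$$\mathcal R_k(F)\ge c\,\frac{\sigma^2}{n}\min\{\sqrt k,\,s\}.$$

One environment works against all rules, and it uses $\beta_0$ only to compute the errors of past predictions. The case $s=p$ covers dense regression, the setting of the ridge results in TM.

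The difficulty is that a nonlinear rule can change its local behavior as soon as the test points start to move. Estimating its gradient afresh after each move would take too many test points. Our environment instead runs a Gaussian random walk and uses one prediction to bias the sign of each step.

A Hermite expansion shows that all higher-order effects of this bias favor the environment. A bounded potential therefore grows in proportion to the squared gradient of the smoothed error. An information inequality keeps that gradient large, because the data and the walk together do not determine $\beta_0$.

The step resembles the one-point gradient estimate of Flaxman, Kalai and McMahan (2005). The information inequality is a form of the van Trees argument (Gill and Levit, 1995), related to the divergence identities used in fingerprinting (Lyu and Talwar, 2024).

The proof has a consequence outside regression. Call a query-answering mechanism *stateless* if each answer depends only on the current query, the sample, a persistent seed and fresh randomness.

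**Corollary 1.** *Let $n$ exceed a universal constant, and consider a stateless mechanism holding $n$ i.i.d. samples in $\mathbb R^n$. There are a distribution $N(\beta_0,I_n)$ and an analyst who adaptively requests the probabilities of $k$ halfspaces such that the average mean squared error is at least $c\min\{\sqrt k/n,1\}$.*

### 2.2 Lower Bounds for Long Streams

Theorem 1 stops growing at $s$, short of the inductive rate $s\log(ep/s)$. The next result, proved in Appendix B, shows that longer streams force the logarithm too.

**Theorem 2.** *Under Assumption 1, if $k\ge s^2$, every single point rule satisfies*
$$\mathcal R_k(F)\ge c\,\frac{\sigma^2}{n}\,s\log\Big(2+\min\Big\{\frac{k}{s^3},\frac ps\Big\}\Big).$$

In particular, once $k\ge s^3(p/s)^{\delta}$, seeing the test point improves on the inductive rate by at most a factor depending on $\delta$.

The environment starts from a test point supported on active coordinates of $\beta_0$. It replaces them one at a time, greedily increasing the conditional mean of a bounded transform of the error. Greedy tampering of this kind appears in Mahloujifar and Mahmoody (2019).

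The new obstacle is that the rule can steer the early replacements so that they encode the remaining support. The test point would then serve as the rule's memory. We prevent this by placing two unknown active coordinates behind each replacement. The replacements can then carry only about half of the entropy of the support.

## 3. Upper Bounds for Single Point Rules

Take $n$ even and split the sample into two folds of size $n'=n/2$. Fit a pilot $\hat\beta$ on the first fold, and let $r=y_2-X_2\hat\beta$ be the residual vector on the second. Write $\Delta_j^2=\mathbb E\|\hat\beta-\beta_0\|_j^2$ for $j=1,2$. Below, $\xi$ is a standard normal variable drawn afresh for each prediction.

### 3.1 A Perturbed Javanmard–Montanari (JM) Rule

For a constant $\gamma$, let $\lambda_w=\gamma\sqrt{\log(2p)/n}$ and
$$v(x)=\arg\min\big\{\|v\|_2:\ \|X_2^\top v-x\|_\infty\le\lambda_w\big\}.$$
This is the JM-style program of TM in the variable $v=X_2w/n'$. Reset $v(x)$ to zero if the program is infeasible or if $\|v(x)\|_2>\gamma/\sqrt n$. Predict
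$$\hat y_{\rm JM}=\langle x,\hat\beta\rangle+\langle v(x),r\rangle+\frac{\gamma\sigma k^{1/4}}{\sqrt n}\,\xi .$$

**Theorem 3.** *Under Assumptions 1 and 2, for a suitable constant $\gamma$,*
$$\mathcal R_k(\hat y_{\rm JM},\beta_0)\le C\Big(\frac{\sigma^2\sqrt k}{n}+\frac{\log(2p)}{n}\Delta_1^2\Big).$$

Suppose the pilot has the usual rate $\Delta_1^2\lesssim\sigma^2s^2\log(2p)/n$. TM establish this for the Lasso under a mild bound on $\|\beta_0\|_\infty$. For Gaussian designs, Lemma 3 below gives it for best subset selection with no such bound. If $n\gtrsim s^2\log^2(2p)$, the risk is then $O(\sigma^2\sqrt k/n)$. So Theorem 1 is sharp for $k\le s^2$ even when $\Sigma$ is unknown.

The proof is in Appendix C. Feedback may correlate $x_t$ with $X_2$, so we need the program to be feasible for all test points at once. This follows by duality from a restricted eigenvalue inequality.

### 3.2 The Trimmed Rule

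For $k\gg s^2$, added noise alone is too costly, and we also use sparsity to limit the error. Under Assumption 3, let $\Omega=\Sigma^{-1}$ and form the debiased vector
$$\tilde\beta=\hat\beta+\frac{\Omega X_2^\top r}{n'}+\nu\zeta,\qquad \nu=\frac{\|r\|_2}{n'\sqrt{C_{\min}}},\qquad \zeta\sim N(0,I-C_{\min}\Omega).$$
The vector $\zeta$ is drawn once and serves to decorrelate the coordinates. Define $T_s(a)=\|a_+\|_{(s)}-\|a_-\|_{(s)}$ and the two rules
$$\hat y_{\rm lin}=\langle x,\tilde\beta\rangle+k^{1/4}\nu\xi,\qquad\qquad \hat y_{\rm tr}=T_s(x\circ\tilde\beta)+\sqrt s\,\nu\xi .$$
The trimmed rule $\hat y_{\rm tr}$ keeps the $s$ most positive and the $s$ most negative terms of the inner product. It therefore selects a different set of variables for each test point.

**Theorem 4.** *Under Assumptions 1 and 3, if the pilot is $s$-sparse, then*
$$\mathcal R_k(\hat y_{\rm lin},\beta_0)\le C\,\frac{\sigma^2+\Delta_2^2}{n}\sqrt k,\qquad \mathcal R_k(\hat y_{\rm tr},\beta_0)\le C\,\frac{\sigma^2+\Delta_2^2}{n}\,s\log\Big(2+\frac k{s^2}\Big).$$

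The bounds are free of $p$ whenever $\Delta_2=O(\sigma)$. Any pilot can be made $s$-sparse by keeping its $s$ largest entries in magnitude, which at most doubles its $\ell_2$ error. The trimmed rule does not need to know $k$ or $\sigma$, and each prediction takes $O(p)$ operations.

To hurt the trimmed rule, the environment must locate about $s$ coordinates where $\tilde\beta$ is unusually noisy. The proof in Appendix D shows that $k$ predictions effectively let it inspect only $k/s$ coordinates. This is similar in spirit to the limits on adaptive sensing of Arias-Castro, Candès and Davenport (2013).

Combining the bounds gives the minimax rate.

**Corollary 2.** *Let Assumptions 1 and 3 hold with $n\ge Cs\log(ep/s)$, and put*
$$\psi_a=\min\Big\{\sqrt k,\ s\log\big(2+\min\{k/s^a,\,p/s\}\big)\Big\}.$$
*Then*
$$c\,\frac{\sigma^2}{n}\psi_3\le\inf_F\mathcal R_k(F)\le C\,\frac{\sigma^2}{n}\psi_2 .$$
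*The ratio $\psi_2/\psi_3$ is $O(1)$ if $k=O(s^2)$ or $p=O(s)$. It is $O(1+1/\delta)$ if $k\ge s^{3+\delta}$, and it is always $O(\log(2s))$.*

## 4. Discussion and Future Work

Under feedback, no single point rule keeps the rate $\sigma^2/n$ as $k$ and $s$ grow. A rate free of the ambient dimension remains attainable, and the trimmed rule achieves it.

Our bounds leave a logarithmic gap when $k$ lies between $s^2$ and roughly $s^3$. The environment of Theorem 2 treats its groups of coordinates one after another, and we do not know whether they can be treated together. We also do not know whether the trimmed rate is attainable with unknown covariance.

Both lower bounds rely on the same map $F$ answering every test point. They do not apply to rules that keep a record of earlier test points, which is known to help in private query release (Dwork, Naor and Vadhan, 2012).

## A. Proofs for Section 2.1: Lower Bounds for Short Streams

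In the proofs of Theorems 1 and 2, predictions are measured in units of $\sigma/\sqrt n$. Put $\theta=\sqrt n\beta_0/\sigma$ and $M=X/\sqrt n$. Then $y/\sigma=M\theta+\epsilon/\sigma$ and $\mathbb E\|Me_j\|_2^2\le1$. We draw $\theta$ from a prior, independently of the design, noise and seeds. The worst-case risk is at least the risk averaged over this prior.

### A.1 Theorem 1

If $s<75$, give $\theta_1$ a standard normal prior, set the other coordinates to zero, and always present $e_1$. The Bayes risk is $\mathbb E(1+\|Me_1\|_2^2)^{-1}\ge1/2$, which suffices.

Now let $s\ge75$. Restrict all vectors and the columns of $M$ to the first $s$ coordinates, and take $\theta\sim N(0,I_s)$. Set
$$N=\min\{k,\lfloor(s/75)^2\rfloor\},\qquad A^2=\frac{\sqrt N}{600},\qquad \tau_t^2=2-\frac{t-1}{N}\quad(1\le t\le N+1).$$

**The environment.** Start from $z_0=0$. In round $t\le N$:

1. Draw $\xi_t\sim N(0,I_s)$, put $u_t=z_{t-1}+\tau_t\xi_t$, and present $x_t=u_t/\|u_t\|_2$.
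2. Compute the error $E_t=\hat y_t-\langle x_t,\theta\rangle$, and draw $b_t\in\{\pm1\}$ with mean $\frac12\sin(E_t/A)$.
3. Set $z_t=z_{t-1}+b_t\xi_t/\sqrt N$.

Let $\mathcal D_t=(D,(\xi_l,\omega_l,b_l)_{l\le t})$. For $l\le t$, the quantities $z_l$, $x_l$ and $\hat y_l$ are functions of $\mathcal D_t$. Define
$$h(u)=\mathbb E_\omega\sin\frac{F(u/\|u\|_2;D,\omega)-\langle u/\|u\|_2,\theta\rangle}{A},$$
$$g_t(\xi)=h(z_{t-1}+\tau_t\xi),\qquad v_t=\mathbb E_\xi[\xi\, g_t(\xi)],\qquad H_t=\mathbb E_\xi\, h(z_t+\tau_{t+1}\xi).$$
Subscripted expectations integrate only over a fresh $\omega$ or a fresh $\xi\sim N(0,I_s)$. Since $F$ is a single point rule, $h$ is the same function in every round. Also $|H_t|\le1$.

**Step 1: the potential grows.** Condition on $(\theta,\mathcal D_{t-1})$, and let $\rho=1/(\tau_t\sqrt N)\ge1/\sqrt{2N}$. Write $g_t=\sum_{j\ge0}g^{(j)}$ for the decomposition by Hermite degree. Then $g^{(0)}=H_{t-1}$ and $\|g^{(1)}\|_{L^2}=\|v_t\|_2$.

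Because $\tau_t^2(1-\rho^2)=\tau_{t+1}^2$, Mehler's formula gives
$$H_t=\mathbb E_\xi\, g_t\big(\rho b_t\xi_t+\sqrt{1-\rho^2}\,\xi\big)=\sum_{j\ge0}\rho^jb_t^j\,g^{(j)}(\xi_t).$$
Terms with even $j\ge2$ have mean zero. Since $\mathbb E[b_t\mid\xi_t]=\frac12g_t(\xi_t)$, a term with odd $j$ has mean $\frac12\rho^j\|g^{(j)}\|_{L^2}^2\ge0$. Hence
$$\mathbb EH_t-\mathbb EH_{t-1}\ge\frac{\mathbb E\|v_t\|_2^2}{2\sqrt{2N}}.$$
Summing over $t$ yields
$$\sum_{t=1}^N\mathbb E\|v_t\|_2^2\le4\sqrt{2N}\le6\sqrt N.\tag{2}$$

**Step 2: the walk stays bounded.** The conditional mean of $b_t\xi_t$ given $(\theta,\mathcal D_{t-1})$ is $v_t/2$. Thus $z_t$ is the sum of $\sum_{l\le t}v_l/(2\sqrt N)$ and a martingale with second moment at most $s$. By Cauchy–Schwarz and (2),
$$\mathbb E\|z_t\|_2^2\le2s+3\sqrt N\le3s,\qquad\text{so}\qquad\mathbb E\|u_t\|_2^2\le5s.$$
Gaussian integration by parts and Jensen's inequality now give
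$$\mathbb E\langle\xi_t,x_t\rangle=\tau_t(s-1)\,\mathbb E\|u_t\|_2^{-1}\ge\frac{s-1}{\sqrt{5s}}\ge0.4\sqrt s.\tag{3}$$

**Step 3: the gradient is large.** With respect to Lebesgue measure in $\theta$ times a measure not involving $\theta$, the joint density of $(\theta,\mathcal D_{t-1})$ is proportional to
$$\exp\Big(-\tfrac12\|\theta\|_2^2-\tfrac12\|y/\sigma-M\theta\|_2^2\Big)\prod_{l<t}\big(2+b_l\sin(E_l/A)\big).$$
Its score in $\theta$ is
$$S_t=-\theta+M^\top\epsilon/\sigma-\sum_{l<t}\frac{b_l\cos(E_l/A)}{A(2+b_l\sin(E_l/A))}\,x_l .$$
The summands are martingale differences. The one indexed by $l$ has conditional second moment
$$\frac{\cos^2(E_l/A)}{A^2(4-\sin^2(E_l/A))}\le\frac1{4A^2}.$$
Therefore
$$\mathbb E\|S_t\|_2^2\le2s+\frac N{4A^2}.\tag{4}$$

For fixed $\mathcal D_{t-1}$, the vector $v_t$ is a bounded smooth function of $\theta$ with bounded derivative. Integration by parts in $\theta$ gives
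$$\mathbb E\langle v_t,S_t\rangle=-\mathbb E\,\mathrm{div}_\theta v_t=\frac1A\mathbb E\big[\langle\xi_t,x_t\rangle\cos(E_t/A)\big]\ge\frac{\sqrt s}{A}\Big(0.4-\frac{\sqrt{\mathbb EE_t^2}}A\Big).\tag{5}$$
The last step uses (3), the bound $1-\cos a\le|a|$, and Cauchy–Schwarz.

**Step 4: conclusion.** Let $\bar R=N^{-1}\sum_{t\le N}\mathbb EE_t^2$. Average (5) over $t$, and bound the left side using (2) and (4):
$$0.4-\frac{\sqrt{\bar R}}A\le\Big(\frac{12A^2}{\sqrt N}+\frac{3\sqrt N}{2s}\Big)^{1/2}\le0.2 .$$
Hence $\bar R\ge\sqrt N/15000$.

Repeat this environment $\lfloor k/N\rfloor$ times with fresh randomness, and fill any remaining rounds arbitrarily. The rule has no memory, so all repetitions have the same expected loss. Together they occupy at least $k/2$ rounds. The average risk is therefore at least $\sqrt N/30000\ge c\min\{\sqrt k,s\}$. ∎

### A.2 Corollary 1

Take $p=s=n$, $\sigma=1$ and $X=\sqrt nI_n$. A sample of size $n$ from $N(\beta_0,I_n)$ is equivalent to $y$, defined as $\sqrt n$ times the sample mean, together with the centered sample. The centered sample is independent of $(\beta_0,y)$, so it can be included in $\omega_0$.

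Given a unit vector $x$, ask the mechanism for the probability of $\{z:\langle x,z\rangle>0\}$. This equals $\Phi(\langle x,\beta_0\rangle)$, where $\Phi$ is the standard normal distribution function. Clip the answer to $[\Phi(-2),\Phi(2)]$ and apply $\Phi^{-1}$. This defines a single point rule.

If $\|\beta_0\|_2\le2$, the rule's absolute error is at most $1/\Phi'(2)$ times the mechanism's. Otherwise it is at most $2\|\beta_0\|_2$. Under the prior $\beta_0\sim N(0,I_n/n)$ of Section A.1, the second case contributes at most $Ce^{-cn}$ to the risk. The mechanism's average mean squared error is thus at least $c\min\{\sqrt k,n\}/n-Ce^{-cn}$. ∎

## B. Proofs for Section 2.2: Lower Bounds for Long Streams

Let $q=\lfloor\min\{p/s,\sqrt{k/(24s^3)}\}\rfloor$. If $q<2^{12}$, the logarithm in Theorem 2 is bounded, and Theorem 1 gives the claim. Assume $q\ge2^{12}$, and set
$$G=\min\{s,2\},\qquad m=\lfloor s/G\rfloor,\qquad \mu^2=\tfrac14\log q,\qquad N=\lceil5000\,m^2\log(4q)\rceil .$$

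**The prior.** Take disjoint groups of coordinates $I_1,\dots,I_m$, each made of $G$ blocks of size $q$. Independently in each block, choose one *active* coordinate uniformly at random. Let $\theta$ equal $\mu$ on active coordinates and zero elsewhere. Write $S_j$ for the set of $G$ active coordinates in $I_j$.

A tuple $(i_1,\dots,i_m)\in I_1\times\dots\times I_m$ represents the test point $x=m^{-1/2}\sum_je_{i_j}$. Its normalized error is
$$R=\frac{\hat y-\langle x,\theta\rangle}{\mu\sqrt m}=\frac{\hat y}{\mu\sqrt m}-\frac{\#\{j:i_j\in S_j\}}m.\tag{6}$$

**The environment.** The environment chooses $c_j\in I_j$ for $j=1,\dots,m$ in order. Given $c_{<j}$ and $i\in I_j$, consider the random tuple
$$(c_1,\dots,c_{j-1},\,i,\,a_{j+1},\dots,a_m),$$
where the $a_l$ are independent and uniform on $S_l$. Let $u_j(i)$ and $\rho_j(i)$ be the means of $\sin R$ and $|R|$ for this tuple, conditional on $(\theta,D,c_{<j})$. Estimate each $u_j(i)$ by an average over $N$ independent test points, and let $c_j$ maximize the estimate.

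This phase uses $mGqN\le12s^3q^2\le k/2$ rounds. By Hoeffding's lemma and the sub-Gaussian maximal inequality,
$$\mathbb Eu_j(c_j)\ge\mathbb E\max_iu_j(i)-2\sqrt{\frac{2\log(4q)}N}\ge\mathbb E\max_iu_j(i)-\frac{0.04}m.\tag{7}$$

For $0\le j\le m$, call $(c_1,\dots,c_j,a_{j+1},\dots,a_m)$ the $j$-th *hybrid*. Let $R_j$ be its normalized error under fresh randomness. Then
$$\mathbb E\sin R_j=\mathbb Eu_j(c_j),\qquad\mathbb E\sin R_{j-1}=\mathbb E\,\frac1G\sum_{a\in S_j}u_j(a).\tag{8}$$
In each remaining round, the environment presents a random hybrid. With probability $1/3$ each, its index is $0$, is $m$, or is uniform on $\{0,\dots,m-1\}$.

**Step 1: the rule cannot reliably identify $S_j$.** Define $V_j(i)$ like $u_j(i)$, except that $i$ is counted as inactive in (6). Let $\hat S_j$ consist of the $G$ indices with the largest $V_j$, with ties broken by index. Let $P_j=\Pr(\hat S_j\ne S_j)$ and
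$$W=(c_l,\mathbf 1\{c_l\in S_l\})_{l<m}.$$
By (6), $\hat S_j$ is a function of $(D,W,S_{>j})$.

The entropy of $W$ is at most $(m-1)\log(2Gq)$. Since the blocks are independent, the mutual information between $\theta$ and $D$ satisfies
$$I(\theta;D)\le\tfrac12\mathbb E\|M(\theta-\mathbb E\theta)\|_2^2\le\tfrac12mG\mu^2=\tfrac18mG\log q.$$
Fano's inequality and the chain rule for entropy give
$$\sum_{j=1}^m(\log2+P_jG\log q)\ge\sum_{j=1}^mH(S_j\mid D,W,S_{>j})=H(\theta\mid D,W)\ge\tfrac78mG\log q-(m-1)\log(2Gq).$$
If $G=2$, it follows that
$$\frac1m\sum_jP_j\ge\frac78-\frac{\log(8q)}{2\log q}\ge\frac14.$$
If $G=1$, then $m=1$ and $P_1\ge\frac78-\frac1{12}\ge\frac14$.

**Step 2: each failure increases the error.** For $0<d\le1$ and real $R$,
$$\sin(R+d)-\sin R\ge\int_0^d(\cos v-|R|)\,dv\ge d\,(0.8-|R|).$$
If $\hat S_j\ne S_j$, there are an inactive $i$ and an active $a$ with $V_j(i)\ge V_j(a)$. Taking $d=1/m$ gives
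$$u_j(i)=V_j(i)\ge V_j(a)\ge u_j(a)+\frac{0.8-\rho_j(a)}m.$$
The maximum of $u_j$ is also at least its value at every active coordinate. So, whether or not $\hat S_j=S_j$,
$$\max_iu_j(i)-\frac1G\sum_{a\in S_j}u_j(a)\ge\frac1{Gm}\Big(0.8\cdot\mathbf 1\{\hat S_j\ne S_j\}-\sum_{a\in S_j}\rho_j(a)\Big).$$
Take expectations and sum over $j$. By (7), (8) and Step 1,
$$\mathbb E\sin R_m-\mathbb E\sin R_0\ge0.1-0.04-\frac1m\sum_{j=0}^{m-1}\mathbb E|R_j|.$$

Since $|\sin R|\le|R|$, the random hybrid has $\mathbb E|R|\ge0.02$. At least half of the rounds therefore have risk at least $0.0004\,m\mu^2$. Because $m\ge s/3$, the choice of $q$ gives the theorem. ∎

## C. Proofs for Section 3.1: The Perturbed JM Rule

Choose $\gamma$ as in Lemma 2, and consider the compact convex set
$$\{X_2^\top v+z:\ \|v\|_2\le\gamma/\sqrt n,\ \|z\|_\infty\le\lambda_w\}.$$
Its support function at $b$ is $\gamma\|X_2b\|_2/\sqrt n+\lambda_w\|b\|_1$. On the event of Lemma 2 this is at least $\|b\|_2$, so the set contains the unit ball. On that event, $v(x)$ is not reset for any unit $x$.

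Put $b=\beta_0-\hat\beta$ and $v_t=v(x_t)$. The error in round $t$ is
$$\langle X_2^\top v_t-x_t,b\rangle+\Big(\langle v_t,\epsilon_2\rangle+\frac{\gamma\sigma k^{1/4}}{\sqrt n}\xi_t\Big).$$
The first term has magnitude at most $\lambda_w\|b\|_1$ on the event of Lemma 2, and at most $\max\{\lambda_w,1\}\|b\|_1$ always. The folds are independent, so its second moment is at most $(\lambda_w^2+2e^{-cn})\Delta_1^2\le C\lambda_w^2\Delta_1^2$.

Now condition on the first fold, on $X_2$ and on the environment's randomness. The first term becomes a fixed function of $x_t$, so $v_t$ is determined by earlier values of the second term. After rescaling by $\gamma\sigma/\sqrt n$, Lemma 1 bounds the second moment of the second term by $\gamma^2\sigma^2(1+2\sqrt k)/n$. ∎

## D. Proofs for Section 3.2: The Trimmed Rule

### D.1 Theorem 4

**Step 1: the law of $\tilde\beta$.** Condition on the first fold. Put $b=\beta_0-\hat\beta$ and $\varsigma^2=\sigma^2+b^\top\Sigma b$. The residuals $r_l$ are i.i.d. $N(0,\varsigma^2)$. Given $r$, the rows of $X_2$ are independent Gaussian vectors with means $\Sigma b\,r_l/\varsigma^2$ and covariance $\Sigma-\Sigma bb^\top\Sigma/\varsigma^2$. With $Q=\|r\|_2^2/(n'\varsigma^2)$, this gives
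$$\tilde\beta-\beta_0\mid r\ \sim\ N\Big((Q-1)b,\ \nu^2\big(I-C_{\min}bb^\top/\varsigma^2\big)\Big).\tag{9}$$
Since $n'Q\sim\chi^2_{n'}$, we have unconditionally
$$\mathbb E\|(Q-1)b\|_2^2=\frac{2\Delta_2^2}{n'},\qquad\mathbb E\nu^2\le C\,\frac{\sigma^2+\Delta_2^2}n.\tag{10}$$

Given the first fold and $r$, the centered part of (9) can be written as $\nu BZ$, with $Z$ standard normal and $\|B\|_{\rm op}\le1$. Fix the environment's randomness and apply Lemma 1 with $v_t=B^\top x_t$. Together with (10), this proves the bound for $\hat y_{\rm lin}$.

**Step 2: a deterministic error bound.** The definition of $T_s$ gives three facts:

- If $a$ is $s$-sparse, then $T_s(a)=\sum_ia_i$.
- For all $a,a'$, we have $|T_s(a)-T_s(a')|\le2\|a-a'\|_{(s)}$.
- $T_s$ is 1-Lipschitz in each coordinate.

Let $S=\mathrm{supp}(\beta_0)\cup\mathrm{supp}(\hat\beta)$, so that $|S|\le2s$. Set $Z_i=\tilde\beta_i/\nu$ for $i\notin S$, and $Z_i=0$ for $i\in S$. For a unit vector $x$, the first two facts and Cauchy–Schwarz give
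$$|T_s(x\circ\tilde\beta)-\langle x,\beta_0\rangle|\le2\|(\tilde\beta-\beta_0)_S\|_2+2\nu\|x\circ Z\|_{(s)}.\tag{11}$$
By (9) and (10), the first term on the right has second moment at most $Cs(\sigma^2+\Delta_2^2)/n$. So does the added noise $\sqrt s\,\nu\xi$.

For the remaining term, let $w_i(x)=\min\{1,sx_i^2\}$, so that $x_i^2=w_i(x)\max\{x_i^2,1/s\}$. For any set $J$ of size $s$,
$$\Big(\sum_{i\in J}|x_iZ_i|\Big)^2\le\sum_{i\in J}\max\{x_i^2,1/s\}\sum_{i\in J}w_i(x)Z_i^2\le2\sum_iw_i(x)Z_i^2.\tag{12}$$
Define
$$W_i=\frac1k\sum_{t=1}^kw_i(x_t)\in[0,1],\qquad L_i=\sum_{t=1}^kx_{t,i}^2 .$$
Then $\sum_iW_i\le s$ and $\sum_iL_i=k$.

From now on, condition on the first fold, $r$ and $\tilde\beta_S$. By (9), the variables $(Z_i)_{i\notin S}$ are i.i.d. standard normal. By (10)–(12), it suffices to prove
$$\mathbb E\sum_{i\notin S}W_iZ_i^2\le Cs\log(2+k/s^2).\tag{13}$$

**Step 3: large noise coordinates are hard to find.** Fix $i\notin S$. Given $Z_i=z$, let $P_z$ be the joint law of the other coordinates, the environment's randomness and all predictions.

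Given $Z$ and $x_t$, the $t$-th prediction is Gaussian with variance $s\nu^2$. Changing $z$ to $z'$ moves its mean by at most $\nu|x_{t,i}||z-z'|$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_{z'}\|P_z)\le\frac{(z-z')^2}{2s}\,\mathbb E_{z'}L_i .$$

Since $0\le W_i\le1$, the triangle inequality in $L^2$ shows that
$$\sqrt{\mathbb E_zW_i}\le\sqrt{\mathbb E_{z'}W_i}+\Big(\int\big(\sqrt{dP_z}-\sqrt{dP_{z'}}\big)^2\Big)^{1/2}.$$
The integral is at most $\mathrm{KL}(P_{z'}\|P_z)$. Hence
$$\mathbb E_zW_i\le2\,\mathbb E_{z'}W_i+\frac{(z-z')^2}s\,\mathbb E_{z'}L_i .$$
Integrate over $z'\in[-1,1]$ against the standard normal density, which gives this interval mass at least $2/3$. Summing over $i$ yields, for every $z$,
$$\sum_{i\notin S}\mathbb E[W_i\mid Z_i=z]\le3s+3(z^2+1)\frac ks .$$
For any $\lambda>0$ and $g\sim N(0,1)$, it follows that
$$\mathbb E\sum_{i\notin S}W_iZ_i^2\le s\lambda^2+\mathbb E\Big[g^2\,\mathbf 1\{|g|>\lambda\}\Big(3s+3(g^2+1)\frac ks\Big)\Big]\le s\lambda^2+Cs\Big(1+\frac k{s^2}\Big)e^{-\lambda^2/4}.$$
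Taking $\lambda^2=4\log(2+k/s^2)$ proves (13). ∎

### D.2 Corollary 2

Theorem 1 gives the lower bound for $k\le s^2$, and Theorem 2 gives it for $k\ge s^2$.

For the upper bound, use best subset selection as the pilot. Lemma 3 gives $\Delta_2^2\le C\sigma^2s\log(ep/s)/n\le C\sigma^2$. The inductive rule $\langle x,\hat\beta\rangle$ has feedback risk at most $\Delta_2^2$. The best of this rule and the two rules of Theorem 4 has risk at most $C\sigma^2\psi_2/n$.

If $k=O(s^2)$ or $p=O(s)$, the logarithms in $\psi_2$ and $\psi_3$ are both of constant order. If $k\ge s^{3+\delta}$, then $k/s^2\le(k/s^3)^{1+1/\delta}$. In general, $\log(2+sa)\le\log s+\log(2+a)$ for $a\ge0$. These three observations give the claims about $\psi_2/\psi_3$. ∎

## E. Auxiliary Lemmas

These lemmas are standard, and we include short proofs. The first is essentially the upper bound of Russo and Zou (2016) and Wang et al. (2016).

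**Lemma 1.** *Let $Z\sim N(0,I)$, and let $\xi_1,\dots,\xi_k$ be i.i.d. standard normal variables independent of $Z$. Let $a_t=\langle v_t,Z\rangle+k^{1/4}\xi_t$, where $v_t$ is a function of $a_{<t}$ and $\|v_t\|_2\le1$. Then $\mathbb Ea_t^2\le1+2\sqrt k$ for $t\le k$.*

*Proof.* Given $a_{\le t}$, the law of $Z$ is $N(m_t,C_t)$ with $C_t\preceq I$. The martingale $m_t$ starts at zero. Its increments have conditional second moment
$$\frac{\|C_{t-1}v_t\|_2^2}{v_t^\top C_{t-1}v_t+\sqrt k}\le\frac1{\sqrt k}.$$
Hence $\mathbb Ea_t^2\le\mathbb E\|m_{t-1}\|_2^2+1+\sqrt k\le1+2\sqrt k$. ∎

**Lemma 2.** *Under Assumption 2 there are constants $\gamma,c>0$ such that, with probability at least $1-2e^{-cn}$,*
$$\|b\|_2\le\frac\gamma{\sqrt n}\Big(\|X_2b\|_2+\sqrt{\log(2p)}\,\|b\|_1\Big)\qquad\text{for all }b\in\mathbb R^p.$$

*Proof.* We use the matrix deviation inequality of Liaw et al. (2017). Let $U$ have $n'$ independent isotropic $\kappa$-sub-Gaussian rows, let $T$ be a bounded set, and let $g$ be a standard normal vector. Then, with probability at least $1-2e^{-u^2}$,
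$$\sup_{a\in T}\big|\|Ua\|_2-\sqrt{n'}\|a\|_2\big|\le C\kappa^2\Big(\mathbb E\sup_{a\in T}|\langle g,a\rangle|+u\sup_{a\in T}\|a\|_2\Big).$$
Apply this with $U=X_2\Sigma^{-1/2}$, $u=c_0\sqrt n$ and
$$T=\big\{\Sigma^{1/2}b:\ \|b\|_2=1,\ \|b\|_1\le c_0\sqrt{n/\log(2p)}\big\}.$$
The right side is at most $Cc_0\sqrt n$. For small $c_0$, every unit $b$ satisfying this $\ell_1$ constraint has $\|X_2b\|_2\ge\frac12\sqrt{C_{\min}n'}$. For all other unit $b$, the $\ell_1$ term in the claim suffices. ∎

**Lemma 3.** *Let Assumptions 1 and 2 hold with Gaussian rows, and let $n\ge Cs\log(ep/s)$. If $\hat\beta$ minimizes $\|y_1-X_1\beta\|_2$ over $s$-sparse $\beta$, then $\Delta_2^2\le C\sigma^2s\log(ep/s)/n$ and $\Delta_1^2\le2s\Delta_2^2$.*

*Proof.* Let $J$ range over the subsets of size $d=\min\{2s,p\}$. Their number $K$ satisfies $\log K\le2s\log(ep/s)$. Let $\Pi_J$ project onto the column span of $X_{1,J}$. The matrix $U_J=X_{1,J}\Sigma_{JJ}^{-1/2}$ has i.i.d. standard normal entries. Put $\phi=\min_J\sigma_{\min}(U_J)^2$.

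The error $b=\hat\beta-\beta_0$ is $d$-sparse, which gives the $\ell_1$ claim. It also satisfies $\|X_1b\|_2^2\le2\langle\epsilon_1,X_1b\rangle$, so
$$\|b\|_2^2\le\frac{4\max_J\|\Pi_J\epsilon_1\|_2^2}{C_{\min}\,\phi}.$$
Given $X_1$, the maximum has mean at most $C\sigma^2(d+\log K)$. It remains to show that $\mathbb E\phi^{-1}\le C/n$.

The Gaussian bound $\Pr(\sigma_{\min}(U_J)\le\sqrt{n'}-\sqrt d-u)\le e^{-u^2/2}$ gives $\Pr(\phi<n'/4)\le Ke^{-n'/32}$. Each diagonal entry of $(U_J^\top U_J)^{-1}$ is the reciprocal of a $\chi^2_{n'-d+1}$ variable. Bounding the operator norm by the trace therefore gives
$$\mathbb E\phi^{-2}\le\frac{Kd^2}{(n'-d-1)(n'-d-3)}\le K.$$
By Cauchy–Schwarz, $\mathbb E\phi^{-1}\le4/n'+Ke^{-n'/64}\le C/n$. ∎
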